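# Averaged Pegasos: an optimal solver for SVM at every accuracy, confidence and objective value

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to a universal constant factor, how many training examples must be read in order to solve the Support Vector Machine (SVM) problem. Let $\kappa=R^2/\lambda$, where $\lambda$ is the regularization parameter and $R$ bounds the norms of the examples, and let $F\le1$ bound the optimal objective value. The best earlier guarantee for Pegasos and its variants asks for $O(\kappa\ln(1/\delta)/\epsilon)$ iterations to reach accuracy $\epsilon$ with probability $1-\delta$. We prove that, with a weighted average as output, order
$$\frac{\kappa F}{\epsilon}\left(1+\frac{\ln(1/\delta)}{\sqrt{1+\kappa\min\{\epsilon,F\}}}\right)$$
iterations suffice. Thus the cost is governed by the relative accuracy $\epsilon/F$, and under weak regularization high confidence costs only a constant factor. Conversely, in the worst case every algorithm must read this many examples, up to a constant, or else a constant fraction of the training set. The upper bound extends to mini-batches and kernels, and the gain in confidence extends to all non-negative convex Lipschitz losses.

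**Keywords** SVM · Stochastic gradient descent · High-probability bounds · Lower bounds

## 1 Introduction

A linear SVM is trained on examples $S=\{(\mathbf x_i,y_i)\}_{i=1}^m$, with $\mathbf x_i\in\mathbb R^n$, $\|\mathbf x_i\|\le R$ and $y_i\in\{\pm1\}$, by minimizing
$$f(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\frac1m\sum_{i=1}^m\ell_i(\mathbf w),\qquad \ell_i(\mathbf w)=\max\{0,1-y_i\langle\mathbf w,\mathbf x_i\rangle\}.\tag{1}$$
Write $\mathbf w^\star$ for the minimizer and $f^\star=f(\mathbf w^\star)$, and note that $f^\star\le f(\mathbf 0)=1$. A vector is *$\epsilon$-accurate* if its objective value is at most $f^\star+\epsilon$. We put $\kappa=R^2/\lambda$ and assume $\kappa\ge1$.

Shalev-Shwartz, Singer, Srebro and Cotter [17] proposed Pegasos, the stochastic sub-gradient method with step size $1/(\lambda t)$, for this problem. Their main result is that after $T$ iterations the error is $O(\kappa\ln(T/\delta)/T)$ with probability $1-\delta$, whatever the size of $S$. Later work reduced this to
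$$O\big(\kappa\ln(1/\delta)/T\big),\tag{2}$$
which is the optimal order for general strongly convex Lipschitz objectives [7,8].

We show that Eq. 2 is not optimal for SVM, and we find the bound that is. For training sets with $f^\star\le F$, define
$$\Phi=\frac{\kappa F}{\epsilon}\left(1+\frac{\ln(1/\delta)}{\sqrt{1+\kappa\min\{\epsilon,F\}}}\right).\tag{3}$$
A weighted average of $O(\Phi)$ Pegasos iterates is $\epsilon$-accurate with probability $1-\delta$ (Theorem 1 and Corollary 1). No algorithm can give this guarantee while reading fewer than order $\min\{m,\Phi\}$ examples (Theorem 2). Equation 3 improves on Eq. 2 in two ways.

The first gain concerns confidence. It holds for every training set, since $F=1$ is always allowed. The coefficient of $\ln(1/\delta)$ is divided by $\sqrt{1+\kappa\epsilon}$. For example, at constant accuracy, $O(\kappa)$ iterations give failure probability $e^{-\sqrt\kappa}$, where Eq. 2 asks for $\kappa^{3/2}$ iterations.

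The second gain is the factor $F$. At constant confidence, $O(\kappa/\rho)$ iterations give objective value at most $(1+\rho)f^\star$, however small $f^\star$ is, and the algorithm need not know $f^\star$. When both $f^\star$ and $\delta$ are constants we recover the known order $\kappa/\epsilon$, which cannot be improved.

The closest earlier work falls into the following groups.

**Stochastic gradient descent** Hazan and Kale [9] and Rakhlin et al. [16] removed the factor $\ln T$ from the expected error. Lacoste-Julien et al. [11] did so with linearly increasing averaging weights, which we adopt. Harvey et al. proved Eq. 2 for suffix averaging [7] and for linear weights [8]. Liu [12] reduces the coefficient of $\ln(1/\delta)$ when the noise is spread over many directions; we make no such assumption. For general objectives the last iterate loses a factor $\ln T$ [7], under any fixed sequence of step sizes [5]. Our proof uses the familiar device of following a martingale only while the iterates stay near the optimum (see, e.g., [3,6]).

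**Small-loss bounds** For unregularized losses, order $R^2\|\mathbf u\|^2(\bar\ell+\epsilon)/\epsilon^2$ examples suffice to compete with a predictor $\mathbf u$ of average loss $\bar\ell$ [4,19]. In our notation this is $\kappa F^2/\epsilon^2$ for $\epsilon\le F$. At $F=\kappa^{-1/2}$, $\epsilon=\kappa^{-1}$ and constant $\delta$, both this bound and Eq. 2 give $\kappa^2$, whereas $\Phi$ is of order $\kappa^{3/2}$. Bounding the variance of a non-negative loss by its range times its mean is classical in the statistical analysis of SVMs [20]. We apply this idea to loss differences near $\mathbf w^\star$.

**Perceptron methods** Panagiotakopoulos and Tsampouka [15] observed that Pegasos is a Perceptron whose margin threshold grows linearly. They used this to bound the iterates and to obtain a stopping rule based on relative accuracy. We combine their observation with Novikoff's counting argument [13]. The algorithm of [14] has a relative-accuracy guarantee, but it cycles through the whole training set.

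**Mini-batches and finite sums** Takáč et al. [21] showed that the spectral norm of the data governs the benefit of mini-batches for Pegasos in expectation. Theorem 1 gives this benefit with high probability, together with the two gains above. Accelerated finite-sum methods [2,18] take $\tilde O(m+\sqrt{m\kappa/\epsilon})$ steps. They read all the examples, and are preferable when $m$ is small.

**Lower bounds** Known bounds for general stochastic convex optimization [1,8] do not restrict the objective to the form of Eq. 1. We use the standard methods of Le Cam and Assouad [22], applied to actual training sets.

## 2 The algorithm

### 2.1 The iteration

We use mini-batch Pegasos without its optional projection step. Start from $\mathbf w_1=\mathbf s_0=\mathbf 0$. At iteration $t$, draw a batch $A_t$ of $k$ indices uniformly from $\{1,\dots,m\}$, with or without repetitions and independently of the past. Then set
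$$\mathbf g_t=\frac1k\sum_{i\in A_t}\mathbb 1[y_i\langle\mathbf w_t,\mathbf x_i\rangle<1]\,y_i\mathbf x_i,\qquad \mathbf s_t=\mathbf s_{t-1}+\mathbf g_t,\qquad \mathbf w_{t+1}=\frac{\mathbf s_t}{\lambda t}.\tag{4}$$
This is the update $\mathbf w_{t+1}=(1-1/t)\mathbf w_t+\mathbf g_t/(\lambda t)$ of [17]. The basic algorithm is the case $k=1$.

### 2.2 The output

After $T\ge2$ iterations we return
$$\bar{\mathbf w}=\frac{2}{T(T-1)}\sum_{t=1}^T(t-1)\mathbf w_t=\frac{2}{\lambda T(T-1)}\sum_{t=1}^T(T-t)\,\mathbf g_t.\tag{5}$$
It suffices to store $\sum_t\mathbf g_t$ and $\sum_tt\,\mathbf g_t$. Hence $T$ need not be chosen in advance, and an iteration costs $O(kd)$ operations when each example has at most $d$ non-zero features.

## 3 Analysis

Replacing $\mathbf x_i$, $\mathbf w$ and $\lambda$ by $\mathbf x_i/R$, $R\mathbf w$ and $\lambda/R^2$ preserves both the objective and the algorithm. In all proofs we therefore take $R=1$ and $\lambda=1/\kappa$.

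Put $\mathbf z_i=y_i\mathbf x_i$. We write $\operatorname{av}$ for the average over $i=1,\dots,m$, and $\mathbb E_t$ for expectation given $A_1,\dots,A_{t-1}$. Let
$$\sigma^2=\frac{\|\operatorname{av}\mathbf x_i\mathbf x_i^\top\|_{\rm op}}{R^2}\le1,\qquad \beta=\sigma^2+\frac1k\le2,\qquad L=\ln\frac4\delta,\qquad u=\frac Lk.$$
By the Cauchy–Schwarz inequality, for all real $c_1,\dots,c_m$,
$$\|\operatorname{av}c_i\mathbf z_i\|^2\le\sigma^2\operatorname{av}c_i^2.\tag{6}$$

We use two standard facts. First, the expectation of a continuous convex function of the sum of a sample of real numbers is no larger without repetitions than with them [10, Theorem 4]. Second, let $W_t$ be adapted and $c_t$ predictable, with $\mathbb E_te^{W_t}\le e^{c_t}$. The maximal inequality for non-negative supermartingales gives
$$\mathbb P\Big[\,\sum_{j\le t}W_j\le\sum_{j\le t}c_j+L\ \text{ for all }t\Big]\ge1-e^{-L}.\tag{7}$$
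Our first lemma supplies the exponential moments needed in Eq. 7.

**Lemma 1** *Let $A$ be a random batch of size $k$.*

(a) *If $U_1,\dots,U_m\in[-1,1]$, then $\mathbb E\exp\big(\sum_{i\in A}U_i\big)\le\exp\big(k\operatorname{av}U_i+k\operatorname{av}U_i^2\big)$.*

(b) *Let $\mathbf h_1,\dots,\mathbf h_m$ have norm at most $1$, and let at most a fraction $p$ of them be non-zero. Then $\mathbf g=\frac1k\sum_{i\in A}\mathbf h_i$ satisfies $\mathbb E\exp\big(k\|\mathbf g-\mathbb E\mathbf g\|^2/16\big)\le e^{p/2}$.*

*Proof* For a standard Gaussian vector $\mathbf G$ we have $e^{\|\mathbf v\|^2/2}=\mathbb Ee^{\langle\mathbf G,\mathbf v\rangle}$. So in both parts the comparison of [10] lets us assume that the indices are independent. Part (a) then follows from $e^x\le1+x+x^2$ for $x\le1$.

For (b), introduce an independent copy of the batch and independent random signs $\zeta_i$, one for each draw. By Jensen's inequality and symmetry, the expectation is at most $\mathbb E\exp(\|2\sum_{i\in A}\zeta_i\mathbf h_i\|^2/(16k))$. Fix the batch and put $\Gamma=\frac1k\sum_{i\in A}\mathbf h_i\mathbf h_i^\top$, so that $\operatorname{tr}\Gamma\le1$. The Gaussian identity and $\cosh x\le e^{x^2/2}$ give
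$$\mathbb E_\zeta\exp\Big(\frac{\|\sum_{i\in A}\zeta_i\mathbf h_i\|^2}{4k}\Big)\le\mathbb E_{\mathbf G}\,e^{\mathbf G^\top\Gamma\mathbf G/4}=\det\Big(I-\frac\Gamma2\Big)^{-1/2}\le\Big(1-\frac{\operatorname{tr}\Gamma}2\Big)^{-1/2}\le1+\frac{\operatorname{tr}\Gamma}2 .$$
Finally, $\mathbb E\operatorname{tr}\Gamma\le p$. □

We next study the objective around its minimizer. Define
$$Y_i(\mathbf w)=\ell_i(\mathbf w)-\ell_i(\mathbf w^\star),\qquad B(\mathbf w)=f(\mathbf w)-f^\star-\frac\lambda2\|\mathbf w-\mathbf w^\star\|^2 .$$
Expanding the square shows that
$$B(\mathbf w)=\operatorname{av}Y_i(\mathbf w)+\lambda\langle\mathbf w-\mathbf w^\star,\mathbf w^\star\rangle.\tag{8}$$
The usual analysis bounds $\operatorname{av}Y_i^2$ by $r^2$, where $r=\|\mathbf w-\mathbf w^\star\|$. Our gain in confidence comes from the second entry of the minimum below, whose main part is linear in $r$.

**Lemma 2** *We have $\kappa f^\star\ge1/2$, $\|\mathbf w^\star\|^2\le2\kappa f^\star$ and $\|\lambda\mathbf w^\star\|^2\le2\sigma^2f^\star$. The function $B$ is convex and non-negative. For every $\mathbf w$, with $r=\|\mathbf w-\mathbf w^\star\|$,*
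$$\operatorname{av}Y_i(\mathbf w)^2\le2rB(\mathbf w)+\min\Big\{4f^\star r^2,\ \ 2f^\star r+r^2\sqrt{2\lambda f^\star}\Big\}.\tag{9}$$

*Proof* Since $\lambda\le1$, we have $\ell_i(\mathbf w)\ge\lambda(1-\|\mathbf w\|)$. Hence $f(\mathbf w)\ge\frac\lambda2+\frac\lambda2(1-\|\mathbf w\|)^2$, which gives the first claim. The second holds because the losses are non-negative.

The condition $\mathbf 0\in\partial f(\mathbf w^\star)$ provides $\alpha_i\in[0,1]$ with
$$\lambda\mathbf w^\star=\operatorname{av}\alpha_i\mathbf z_i,\qquad \ell_i(\mathbf w^\star)=\alpha_i(1-\langle\mathbf w^\star,\mathbf z_i\rangle).$$
Therefore $\operatorname{av}\alpha_i^2\le\operatorname{av}\alpha_i=\operatorname{av}\ell_i(\mathbf w^\star)+\lambda\|\mathbf w^\star\|^2\le2f^\star$. The third claim follows from Eq. 6.

Put $B_i(\mathbf w)=Y_i(\mathbf w)+\alpha_i\langle\mathbf w-\mathbf w^\star,\mathbf z_i\rangle$, so that $B=\operatorname{av}B_i$ by Eq. 8. With $a=1-\langle\mathbf w,\mathbf z_i\rangle$ we have $B_i(\mathbf w)=\max\{-\alpha_ia,(1-\alpha_i)a\}$. Thus $B_i$ is convex, non-negative and $1$-Lipschitz. It vanishes at $\mathbf w^\star$, so $0\le B_i\le r$ and
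$$\operatorname{av}Y_i^2\le2\operatorname{av}B_i^2+2r^2\operatorname{av}\alpha_i^2\le2rB+4f^\star r^2 .$$
On the other hand, $|Y_i|\le r$, and $\ell_i(\mathbf w)\ge0$ implies $|Y_i|\le Y_i+2\ell_i(\mathbf w^\star)$. By Eq. 8,
$$\operatorname{av}Y_i^2\le r\big(B+\lambda r\|\mathbf w^\star\|+2f^\star\big)\le rB+r^2\sqrt{2\lambda f^\star}+2f^\star r .\qquad\square$$

The factor $f^\star$ in the leading term of our bound comes from counting margin violations. Let $a_t$ be the fraction of $A_t$ with $\langle\mathbf w_t,\mathbf z_i\rangle<1$, and set
$$M=\sum_{t=1}^Ta_t,\qquad Q=\sum_{t=1}^T\|\mathbf g_t\|^2 .$$

**Lemma 3** *With probability at least $1-3\delta/4$, both of the following hold:*
$$M\le8f^\star T+6u\sqrt{\kappa f^\star}+3\sqrt{\kappa f^\star Q},\tag{10}$$
$$Q\le10^4\big(\beta f^\star T+\beta^2\kappa f^\star+u+u^2\big).\tag{11}$$

*Proof* Let $p_t=\mathbb E_ta_t$, $P=\sum_tp_t$ and $H=\frac1k\sum_t\sum_{i\in A_t}\ell_i(\mathbf w^\star)$. By Lemma 2, $\ell_i(\mathbf w^\star)\le1+\|\mathbf w^\star\|\le3\sqrt{\kappa f^\star}$.

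Apply Eq. 7 three times: with Lemma 1(a) for $U_i=\ell_i(\mathbf w^\star)/(3\sqrt{\kappa f^\star})$, with Lemma 1(a) for $U_i=-\frac12\mathbb 1[\langle\mathbf w_t,\mathbf z_i\rangle<1]$, and with Lemma 1(b) for $\mathbf g_t$. With probability at least $1-3\delta/4$ we obtain
$$H\le2f^\star T+3u\sqrt{\kappa f^\star},\qquad P\le2M+4u,\qquad\sum_t\|\mathbf g_t-\mathbb E_t\mathbf g_t\|^2\le\frac{8P}k+16u .$$
By Eq. 6, $\|\mathbb E_t\mathbf g_t\|^2\le\sigma^2p_t$. Hence
$$Q\le2\sigma^2P+\frac{16P}k+32u\le32\beta M+160u.\tag{12}$$

We bound $M$ as in the analysis of the Perceptron. Summing $1\le\ell_i(\mathbf w^\star)+\langle\mathbf w^\star,\mathbf z_i\rangle$ over the violations gives $M\le H+\langle\mathbf w^\star,\mathbf s_T\rangle$. Also $\mathbf s_{t-1}=\lambda(t-1)\mathbf w_t$ and $\langle\mathbf w_t,\mathbf g_t\rangle\le a_t$, so
$$\|\mathbf s_T\|^2=\sum_t\big(2\langle\mathbf s_{t-1},\mathbf g_t\rangle+\|\mathbf g_t\|^2\big)\le2\lambda TM+Q .$$
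Using $\|\mathbf w^\star\|^2\le2\kappa f^\star$, we get
$$M\le H+2\sqrt{f^\star TM}+\sqrt{2\kappa f^\star Q}\le H+\frac M2+2f^\star T+\sqrt{2\kappa f^\star Q}.$$
Together with the bound on $H$, this proves Eq. 10.

Now substitute Eq. 10 in Eq. 12 and write $x=\beta\sqrt{\kappa f^\star}$:
$$Q\le256\beta f^\star T+192xu+96x\sqrt Q+160u .$$
Since $192xu\le96x^2+96u^2$ and $96x\sqrt Q\le Q/2+4608x^2$, Eq. 11 follows. □

We can now prove the main bound.

**Theorem 1** *There is a universal constant $C$ with the following property. For every training set with $\|\mathbf x_i\|\le R$, every $\lambda\le R^2$, every batch size $k$, every $T\ge2$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$f(\bar{\mathbf w})-f^\star\le C\left[\frac{\beta\kappa f^\star}{T}+\min\left\{\frac{\kappa f^\star u}{T},\ \kappa^{1/3}\Big(\frac{f^\star u}{T}\Big)^{2/3}\right\}+\frac{\kappa(\beta^2\kappa f^\star+u+u^2)}{T^2}\right],\tag{13}$$
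*where $\kappa=R^2/\lambda$, $\beta=\sigma^2+1/k$ and $u=\ln(4/\delta)/k$.*

*Proof* Take $C=4\cdot10^6$; we have not optimized this value. Let $\epsilon$ denote the right-hand side of Eq. 13, and set
$$K=\frac{\epsilon T^2}8,\qquad b=\sqrt{2\kappa K}=\frac{T\sqrt{\kappa\epsilon}}2,\qquad\varphi=f^\star\min\{1,\sqrt{\kappa\epsilon}\},\qquad\theta=\frac{\epsilon}{100(\varphi+\epsilon)} .$$

*Step 1: a recursion.* Let $r_t=\|\mathbf w_t-\mathbf w^\star\|$, and define for $t\ge0$
$$X_t=\frac{\|\mathbf s_t-\lambda t\mathbf w^\star\|^2}{2\lambda}=\frac{\lambda t^2r_{t+1}^2}2,\qquad Z_t=X_t+\sum_{j=1}^t(j-1)B(\mathbf w_j).$$
Then $Z_0=0$, and
$$X_t-X_{t-1}=(t-1)\langle\mathbf w_t-\mathbf w^\star,\mathbf g_t-\lambda\mathbf w^\star\rangle+\frac\kappa2\|\mathbf g_t-\lambda\mathbf w^\star\|^2 .$$
The vector $-\mathbf g_t$ is a sub-gradient of the batch loss at $\mathbf w_t$. Hence $\langle\mathbf w_t-\mathbf w^\star,\mathbf g_t\rangle\le-\frac1k\sum_{i\in A_t}Y_i(\mathbf w_t)$. Put
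$$\xi_t=(t-1)\Big(\operatorname{av}Y_i(\mathbf w_t)-\frac1k\sum_{i\in A_t}Y_i(\mathbf w_t)\Big).$$
By Eq. 8, $Z_t-Z_{t-1}\le\xi_t+\kappa\|\mathbf g_t\|^2+\kappa\|\lambda\mathbf w^\star\|^2$. So for $t\le T$,
$$Z_t\le\sum_{j\le t}\xi_j+\kappa Q+\kappa T\|\lambda\mathbf w^\star\|^2.\tag{14}$$
On the event of Lemma 3, Eq. 11 and Lemma 2 give
$$\kappa Q+\kappa T\|\lambda\mathbf w^\star\|^2\le2\cdot10^4\,\epsilon T^2/C=0.04K.\tag{15}$$

*Step 2: the stopped martingale.* Let $\tau$ be the first $t$ with $Z_t>K$. The event $t\le\tau$ is determined before $A_t$ is drawn. On this event $X_{t-1}\le K$, that is, $(t-1)r_t\le b$. By Eq. 9, for $t\le\min\{\tau,T\}$,
$$V_t:=(t-1)^2\operatorname{av}Y_i(\mathbf w_t)^2\le2b(t-1)B(\mathbf w_t)+\min\big\{4f^\star b^2,\ 2f^\star bT+b^2\sqrt{2\lambda f^\star}\big\}.$$
If $\kappa\epsilon\le1$, the first entry of the minimum equals $2bT\varphi$. Otherwise $\varphi=f^\star$, and the second entry equals $bT(2\varphi+\sqrt{\epsilon\varphi/2})$. In both cases
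$$V_t\le2b(t-1)B(\mathbf w_t)+3bT(\varphi+\epsilon).\tag{16}$$
Apply Lemma 1(a) to $U_i=-\mathbb 1[t\le\tau]\,(\theta/b)(t-1)Y_i(\mathbf w_t)$, which lies in $[-1,1]$, and then apply Eq. 7. With probability at least $1-\delta/4$, for all $t\le\min\{\tau,T\}$,
$$\sum_{j\le t}\xi_j\le\frac\theta b\sum_{j\le t}V_j+\frac{bu}\theta\le2\theta Z_t+3\theta T^2(\varphi+\epsilon)+\frac{bu}\theta\le0.02Z_t+0.24K+\frac{bu}\theta.\tag{17}$$

We now bound the last term. From $\epsilon\ge C\kappa u^2/T^2$ we get $u\sqrt{\kappa/\epsilon}\le T/\sqrt C$. The middle term of Eq. 13 gives
$$u\sqrt{\frac\kappa\epsilon}\cdot\frac\varphi\epsilon=\min\Big\{\frac{\kappa f^\star u}\epsilon,\ \frac{\sqrt\kappa f^\star u}{\epsilon^{3/2}}\Big\}\le\frac TC .$$
Consequently
$$\frac{bu}\theta=50\,\epsilon T\,u\sqrt{\frac\kappa\epsilon}\Big(1+\frac\varphi\epsilon\Big)\le\frac{100\,\epsilon T^2}{\sqrt C}=0.4K.\tag{18}$$

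Equations 15 and 17 hold together with probability at least $1-\delta$. On that event, $\tau\le T$ would imply $0.98Z_\tau\le0.68K$ by Eqs. 14 and 18, contradicting $Z_\tau>K$. Hence $Z_t\le K$ for all $t\le T$.

*Step 3: averaging.* We treat the two parts of the error separately, which avoids a factor $\ln T$. Since $(t-1)r_t\le b$ for $2\le t\le T$, the triangle inequality gives $\|\bar{\mathbf w}-\mathbf w^\star\|\le2b/T$. Thus $\frac\lambda2\|\bar{\mathbf w}-\mathbf w^\star\|^2\le\epsilon/2$. By convexity, $B(\bar{\mathbf w})\le2Z_T/(T(T-1))\le\epsilon/2$. These two quantities add up to $f(\bar{\mathbf w})-f^\star$. □

For $k=1$, every term of Eq. 13 is $O(\kappa L/T)$ once $T\ge\kappa L$. For smaller $T$, Eq. 2 promises no more than the zero vector achieves.

For $k\le1/\sigma^2$ we have $\beta\le2/k$. Every term except $\kappa u/T^2$ is then bounded by a function of the product $kT$, and the exceptional term is dominated by the others when $T\ge k/f^\star$. In this range mini-batches give a linear speedup.

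We next express the bound as a number of iterations.

**Corollary 1** *Let $k=1$, $f^\star\le F$, $0<\epsilon\le1$ and $\delta\le1/2$. Run the algorithm with parameter $\lambda'=\lambda\max\{1,\epsilon/(2F)\}$. There is a universal constant $C'$ such that, for every $T\ge C'\Phi$, the output is $\epsilon$-accurate for Eq. 1 with probability at least $1-\delta$.*

*Proof* Suppose first that $\epsilon\le2F$, so that $\lambda'=\lambda$. Here $1\le u=L\le3\ln(1/\delta)$. The right-hand side of Eq. 13 is at most $\epsilon$ once $T$ exceeds a large constant times each of
$$\frac{\kappa F}\epsilon,\qquad\frac{\kappa F}{\epsilon}\cdot\frac L{\sqrt{1+\kappa\epsilon}},\qquad\kappa\sqrt{\frac F\epsilon},\qquad L\sqrt{\frac\kappa\epsilon}.$$
The first two quantities are $O(\Phi)$, and the third is at most $\sqrt2$ times the first. Since $\kappa F\ge1/2$, we have $\epsilon(1+\kappa\epsilon)\le8\kappa F^2$. So the fourth is at most $\sqrt8$ times the second.

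Now let $\epsilon>2F$, and let $f'$ be the objective with parameter $\lambda'$. Then $f\le f'$ and $\min f'\le(\lambda'/\lambda)f^\star\le\epsilon/2$. Apply the first case to $f'$, with $\kappa'=2\kappa F/\epsilon\ge1$ and $F'=\epsilon'=\epsilon/2$. The value of Eq. 3 for these parameters is $2\Phi$, and the output satisfies $f(\bar{\mathbf w})\le f'(\bar{\mathbf w})\le\epsilon$. □

Taking $F=f^\star$ and $\epsilon=\rho f^\star$ leaves $\lambda$ unchanged and gives the following.

**Corollary 2** *Let $k=1$, $0<\rho\le1$ and $\delta\le1/2$. If*
$$T\ge\frac{C'\kappa}\rho\Big(1+\frac{\ln(1/\delta)}{\sqrt{1+\rho\kappa f^\star}}\Big),$$
*then $f(\bar{\mathbf w})\le(1+\rho)f^\star$ with probability at least $1-\delta$.*

## 4 A matching lower bound

Consider randomized algorithms that know $m,n,\lambda,R,F,\epsilon,\delta$, read at most $N$ examples at adaptively chosen positions, and output an arbitrary vector $\hat{\mathbf w}$. Computation is unrestricted. Let $N^\star$ be the least $N$ for which such an algorithm is $\epsilon$-accurate with probability at least $1-\delta$ on every training set of size $m$, in every dimension, with $\|\mathbf x_i\|\le R$ and $f^\star\le F$.

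All our hard instances have the same form. Fix distinct points $\mathbf z^0$ and $\mathbf z_j^+,\mathbf z_j^-$ $(j=1,\dots,J)$ in the unit ball of $\mathbb R^{J+1}$, all with label $+1$. The standard basis is $\mathbf e_0,\dots,\mathbf e_J$. Fix $p,\gamma\in(0,1]$ with $Jp\le1$ and
$$q:=p\gamma^2\le1/2 .$$
For $\omega\in\{\pm1\}^J$, the distribution $\mathcal D_\omega$ gives mass $p(1+\gamma)/2$ to each $\mathbf z_j^{\omega_j}$, mass $p(1-\gamma)/2$ to each $\mathbf z_j^{-\omega_j}$, and the remaining mass to $\mathbf z^0$.

Choose $\omega$ uniformly, and let $S$ consist of $m$ independent draws from $\mathcal D_\omega$. Let $\hat p_j$ be the total frequency of the pair $\mathbf z_j^\pm$ in $S$. Let $\Delta_j$ be the frequency of $\mathbf z_j^{\omega_j}$ minus that of $\mathbf z_j^{-\omega_j}$.

**Lemma 4** *For each $j$:*

(a) *every algorithm that reads at most $N$ examples has $\mathbb P[\omega_j\hat w_j\le0]\ge\frac14e^{-4Nq}$;*

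(b) *each of the events $\Delta_j<p\gamma/2$ and $\hat p_j>3p$ has probability at most $e^{-mq/16}$.*

*Proof* Given $\omega$, the examples read at distinct positions are independent draws from $\mathcal D_\omega$, however the positions are chosen. Two distributions that differ only in $\omega_j$ have Hellinger affinity $1-p+p\sqrt{1-\gamma^2}\ge1-q$. By Le Cam's inequality [22, Sect. 2.4], the two error probabilities of any test between their $N$-fold products sum to at least $\frac12(1-q)^{2N}\ge\frac12e^{-4Nq}$. Using the sign of $\hat w_j$ as the test proves (a).

As in Lemma 1(a), $\mathbb Ee^{-\gamma m\Delta_j/4}\le e^{-mq/4+mq/16}$ and $\mathbb Ee^{m\hat p_j}\le e^{2mp}$. Markov's inequality gives (b). □

**Theorem 2** *Let $\epsilon,\delta\in(0,10^{-3}]$ and $10^3/\kappa\le F\le1$. Then, with universal constants,*
$$N^\star=\Theta\big(\min\{m,\Phi\}\big).$$

*Proof* For the upper bound, either use Corollary 1 or read all of $S$. For the lower bound, fix a correct algorithm that reads at most $N$ examples. In Steps 1–3 we assume $m\ge C_1\Phi$ for a large universal constant $C_1$. This implies each of the lower bounds on $m$ used there.

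Steps 1 and 2 use the points $\mathbf z^0=\mathbf e_0$ and $\mathbf z_j^\pm=\pm\mathbf e_j$. The objective is then a sum over coordinates. With $v=\omega_jw_j$, coordinate $j$ contributes at least $\lambda v^2/2+\hat p_j-\Delta_jv$, with equality for $|v|\le1$. Suppose that $\Delta_j\ge p\gamma/2$ and $\omega_j\hat w_j\le0$. Comparing with $v=\min\{1,p\gamma/(2\lambda)\}$ shows that coordinate $j$ adds at least
$$\min\Big\{\frac{(p\gamma)^2}{8\lambda},\ \frac{p\gamma}4\Big\}\tag{19}$$
to $f(\hat{\mathbf w})-f^\star$.

*Step 1: the term $\kappa F/\epsilon$.* Take
$$J=\lfloor\kappa F/200\rfloor,\qquad q=80\epsilon/J,\qquad p=\max\{\lambda,q\},\qquad\gamma=\sqrt{q/p}.$$
Then $Jp\le1$, and Eq. 19 is at least $q/8$. If $p=\lambda$, then $\mathbb Ef(\mathbf e_0)=\lambda/2+J\lambda$. Otherwise $\gamma=1$, and $f(\mathbf e_0+\sum_j\omega_j\mathbf e_j)=\lambda(J+1)/2$. In both cases $\mathbb Ef^\star\le2J\lambda\le F/100$, so $\mathbb P[f^\star>F]\le0.01$.

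We have $m\ge48/q$. Suppose that $N\le1/(20q)$. By Lemma 4, each $j$ satisfies both $\omega_j\hat w_j\le0$ and $\Delta_j\ge p\gamma/2$ with probability at least $0.2-0.05=0.15$. So with probability at least $0.05$, more than $J/10$ coordinates do, and then the error exceeds $Jq/80=\epsilon$. Thus with probability at least $0.04>\delta$ we have $f^\star\le F$ and the algorithm fails. This is a contradiction, so $N=\Omega(\kappa F/\epsilon)$.

In Steps 2 and 3 we take $J=1$ and choose the parameters so that
$$\frac1q=\Theta\Big(\frac{\kappa F}{\epsilon\sqrt{1+\kappa\min\{\epsilon,F\}}}\Big).\tag{20}$$
Call $S$ *typical* if $\Delta_1\ge p\gamma/2$ and $\hat p_1\le3p$. Since $m\ge16\ln(1/\delta)/q$, this has probability at least $1-2\delta$. We will check that, for typical $S$,
$$f^\star\le F\qquad\text{and}\qquad f(\mathbf w)>f^\star+\epsilon\ \text{ whenever }\ \omega_1w_1\le0.\tag{21}$$
Lemma 4(a) then gives $\frac14e^{-4Nq}\le3\delta$, and hence $N\ge\ln(1/\delta)/(8q)$. By Eq. 20, this is the order of the second term of $\Phi$.

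*Step 2: confidence when $\kappa\epsilon\le1/4$.* Take $p=F/8$ and $p\gamma=4\sqrt{\lambda\epsilon}$. This is allowed because $4\sqrt{\lambda\epsilon}\le2\lambda\le p$. Then $q=128\epsilon/(\kappa F)$, as Eq. 20 requires. For typical $S$ we have $f^\star\le f(\mathbf e_0)\le\lambda/2+3p\le F$, and Eq. 19 equals $2\epsilon$. This proves Eq. 21.

*Step 3: confidence when $\kappa\epsilon>1/4$.* Here we use rare examples with large loss. Set
$$r=\sqrt{\kappa\min\{4\epsilon,F/20\}}\ge1,\qquad\mathbf z^0=\frac{\mathbf e_0}r,\qquad\mathbf z_1^\pm=\frac{-\mathbf e_0\pm\mathbf e_1}2,$$
$$p=\frac{\max\{F/50,16\epsilon\}}r\le\frac1{50},\qquad p\gamma=\frac{16\epsilon}r .$$
Then $1/q=r\max\{F/50,16\epsilon\}/(256\epsilon^2)$. Since $\max\{\epsilon,F\}\min\{\epsilon,F\}=\epsilon F$, Eq. 20 holds.

Let $S$ be typical. If $p=F/(50r)$, then
$$f(r\mathbf e_0)\le\frac{\lambda r^2}2+3p\Big(1+\frac r2\Big)\le\frac F{40}+\frac{9F}{100}\le\frac F4 .$$
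Otherwise $\gamma=1$. The vector $r\mathbf e_0+\omega_1(r+2)\mathbf e_1$ then has zero loss, and its objective value is at most $5\lambda r^2\le F/4$. So $f^\star\le F/4$ in both cases.

Now let $v=\omega_1w_1\le0$. If $w_0<r/2$, the copies of $\mathbf z^0$ alone contribute at least $(1-3p)/2\ge0.47>f^\star+\epsilon$ to $f(\mathbf w)$.

If $w_0\ge r/2$, put $h=1+w_0/2$. The pair $\mathbf z_1^\pm$ contributes at least $\hat p_1h-\Delta_1v/2\ge\hat p_1h$. Replace $v$ by $r/2$ and keep $w_0$. Since $r/2\le2h$, the pair now contributes exactly $\hat p_1h-\Delta_1r/4\le\hat p_1h-2\epsilon$. The regularizer grows by at most $\lambda r^2/8\le\epsilon/2$. Hence $f(\mathbf w)\ge f^\star+3\epsilon/2$, which proves Eq. 21.

*Step 4: small training sets.* Steps 1–3 show that $N^\star=\Omega(\Phi)$ whenever $m\ge C_1\Phi$. Suppose that $m<C_1\Phi$. Decreasing $F$, or increasing $\epsilon$ or $\delta$, cannot increase $N^\star$. Move $(F,\epsilon,\delta)$ along the segment to $(10^3/\kappa,10^{-3},10^{-3})$, where $\Phi\le10^7$. If $m\ge10^7C_1$, then by continuity some point of the segment has $C_1\Phi=m$, and so $N^\star=\Omega(m)$.

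For smaller $m$ it suffices to show that $N^\star\ge1$. The set of $m$ copies of $\mathbf e_1$ and the set of $m$ copies of $-\mathbf e_1$ both have $f^\star=\lambda/2\le F$, and no vector is $\epsilon$-accurate for both. □

## 5 Using kernels

As explained in [17, Sect. 4], the iteration in Eq. 4 can be carried out with kernel evaluations alone, by storing the examples that violated the margin. By Eq. 5, the output is a combination of the same examples. Our analysis applies in the span of the mapped training set, with $R^2$ a bound on the diagonal of the kernel.

**Corollary 3** *In the setting of Corollary 1, let $\epsilon\le2F$ and $T=\lceil C'\Phi\rceil$. With probability at least $1-\delta$, the output is $\epsilon$-accurate, has $O(F\Phi)$ support vectors, and is computed with $O(F\Phi^2)$ kernel evaluations.*

*Proof* The event used in Theorem 1 is contained in that of Lemma 3. For $k=1$ we have $Q\le M$, so Eq. 10 gives
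$$M\le16FT+12L\sqrt{\kappa F}+9\kappa F .$$
Since $\epsilon\le2F$ and $\kappa F\ge1/2$, both $\kappa F$ and $L\sqrt{\kappa F}$ are $O(F\Phi)$. Each iteration makes at most $M$ kernel evaluations. □

## 6 Other loss functions and a bias term

### 6.1 Non-negative Lipschitz losses

The gain in confidence does not rely on the shape of the hinge loss. The next result covers the logistic, regression, multiclass and sequence losses listed in [17, Sect. 5].

**Theorem 3** *Let the $\ell_i$ in Eq. 1 be arbitrary non-negative, convex, $R$-Lipschitz functions. Run the algorithm with $k=1$, taking $-\mathbf g_t$ to be a sub-gradient of the sampled loss at $\mathbf w_t$. Then, with probability at least $1-\delta$,*
$$f(\bar{\mathbf w})-f^\star\le C\left[\frac\kappa T+\kappa^{1/3}\Big(\frac{f^\star L}T\Big)^{2/3}+\frac{\kappa L^2}{T^2}\right],\qquad L=\ln\frac4\delta .$$

*Proof* By optimality, $-\lambda\mathbf w^\star$ is a sub-gradient of $\operatorname{av}\ell_i$ at $\mathbf w^\star$. Hence $\|\lambda\mathbf w^\star\|\le1$, and $B$ is convex and non-negative by Eq. 8. The second bound in Eq. 9 used only that the losses are non-negative and Lipschitz, so it remains valid.

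Repeat the proof of Theorem 1 with $\epsilon$ equal to the present right-hand side and $\varphi=f^\star$. Equation 15 holds because its left-hand side is at most $2\kappa T\le2\epsilon T^2/C$. Equation 16 follows from the second entry of the minimum. Equation 18 follows from $L\sqrt{\kappa/\epsilon}\le T/\sqrt C$ and $\sqrt\kappa f^\star L/\epsilon^{3/2}\le T/C$. The rest is unchanged. □

### 6.2 A bias term

A regularized bias is an additional constant feature, so Theorem 1 applies with $R^2+1$ in place of $R^2$.

The theorem cannot extend to an unregularized bias. Let every $\mathbf x_i$ be zero, and let each label equal $\omega_1$ with probability $(1+4\epsilon)/2$. The proof of Lemma 4 applies to the labels, with $p=1$ and $\gamma=4\epsilon$. When $\Delta_1\ge2\epsilon$, a bias of the wrong sign has error at least $2\epsilon$. So for large $m$, small $\epsilon$ and $\delta$, and any $\lambda$, an algorithm must read $\Omega(\ln(1/\delta)/\epsilon^2)$ examples.

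## 7 Conclusions

The number of examples needed to train an SVM is $\Theta(\min\{m,\Phi\})$, with $\Phi$ as in Eq. 3. Pegasos with a weighted average reaches the required accuracy in $O(\Phi)$ iterations of cost $O(d)$ each. It is therefore optimal, in the number of examples read, whenever $\Phi\le m$. The improvement over the general strongly convex theory rests on two properties of the SVM objective: a small optimal value forces few margin violations, and non-negativity limits the variance of the loss near the optimum.

Our constants are large, and the lower bound is a worst case over the dimension. We have not determined sharp constants, the complexity in a fixed dimension, or the optimal number of kernel evaluations.

## References

1. Agarwal, A., Bartlett, P.L., Ravikumar, P., Wainwright, M.J.: Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. IEEE Trans. Inf. Theory **58**(5), 3235–3249 (2012)
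2. Allen-Zhu, Z.: Katyusha: the first direct acceleration of stochastic gradient methods. In: Proceedings of STOC (2017)
3. Cesari, T., Colomboni, R.: Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes. arXiv:2612.11644 (2026)
4. Cotter, A., Shalev-Shwartz, S., Srebro, N.: The kernelized stochastic batch Perceptron. In: Proceedings of ICML (2012)
5. de Feo, F.: Optimal last-iterate rates for strongly convex stochastic gradient descent. arXiv:2612.41420 (2026)
6. Gorbunov, E., Danilova, M., Shibaev, I., Dvurechensky, P., Gasnikov, A.: High probability complexity bounds for non-smooth stochastic optimization with heavy-tailed noise. arXiv:2106.05958 (2021)
7. Harvey, N.J.A., Liaw, C., Plan, Y., Randhawa, S.: Tight analyses for non-smooth stochastic gradient descent. In: Proceedings of COLT, pp. 1579–1613 (2019)
8. Harvey, N.J.A., Liaw, C., Randhawa, S.: Simple and optimal high-probability bounds for strongly-convex stochastic gradient descent. arXiv:1909.00843 (2019)
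9. Hazan, E., Kale, S.: Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. J. Mach. Learn. Res. **15**, 2489–2512 (2014)
10. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**, 13–30 (1963)
11. Lacoste-Julien, S., Schmidt, M., Bach, F.: A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002 (2012)
12. Liu, Z.: Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: a refined analysis. arXiv:2512.23178 (2025)
13. Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Proceedings of the Symposium on the Mathematical Theory of Automata, pp. 615–622 (1962)
14. Panagiotakopoulos, C., Tsampouka, P.: The margin Perceptron with unlearning. In: Proceedings of ICML (2010)
15. Panagiotakopoulos, C., Tsampouka, P.: The stochastic gradient descent for the primal L1-SVM optimization revisited. arXiv:1304.6383 (2013)
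16. Rakhlin, A., Shamir, O., Sridharan, K.: Making gradient descent optimal for strongly convex stochastic optimization. In: Proceedings of ICML (2012)
17. Shalev-Shwartz, S., Singer, Y., Srebro, N., Cotter, A.: Pegasos: primal estimated sub-gradient solver for SVM. Math. Program., Ser. B **127**, 3–30 (2011)
18. Shalev-Shwartz, S., Zhang, T.: Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. Math. Program. **155**, 105–145 (2016)
19. Srebro, N., Sridharan, K., Tewari, A.: Smoothness, low noise and fast rates. In: Advances in Neural Information Processing Systems 23 (2010)
20. Steinwart, I., Christmann, A.: Support Vector Machines. Springer, New York (2008)
21. Takáč, M., Bijral, A., Richtárik, P., Srebro, N.: Mini-batch primal and dual methods for SVMs. In: Proceedings of ICML (2013)
22. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)
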